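# A Reward-Only Approach for Offline Inverse RL and Dynamic Discrete Choice: Root-N Estimation Uniformly over State Spaces and Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators for Dynamic Discrete Choice (DDC) models and offline Inverse Reinforcement Learning (IRL) reach the reward through a second function of the state: a transition kernel, a policy, or a value function. Their guarantees therefore restrict the state space or the dynamics. We show that no such function is needed when payoffs contain an observed transitory shock of known density, such as a randomized coupon. Under logit or probit errors, the Bellman equation then implies exact moment conditions that are linear in the reward and contain no other unknown function. For linear rewards, gradient descent on a strongly convex risk recovers the reward and the error parameters at rate $N^{-1/2}$. The bound is uniform over all state spaces and transition kernels, and the agent may have persistent private information about the future. Any finite reward class can be learned at a polynomial rate. Without any realizability, IRL reduces to one regression. In the same model the expert's policy cannot be learned, so reward inference can be strictly easier than imitation.

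## 1 Introduction

Records of past decisions are often the only evidence about what decision makers want. Imitation Learning (IL) uses such records to reproduce behavior. Offline IRL and DDC estimation use them to recover the reward, which is what welfare analysis and transfer to new environments require.

The obstacle is the size of the state space. Kang, Yoganarasimhan and Jain (2025), henceforth KYJ, asked for a scalable and globally convergent gradient method that needs no knowledge of the transitions. Their algorithm, GLADIUS, replaces the transition model by a class assumed to contain $Q^*$. Since $Q^*=r+\beta PV^*$, this is still a restriction on $P$. A reward with one parameter can have an arbitrarily complicated $Q^*$, and hence an arbitrarily complicated policy. We therefore ask:

> *Can a gradient method learn the reward from a model of the reward alone, with an error that depends on neither the state space nor the transition kernel?*

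**Our contributions.** The answer is yes if one part of the state is a *payoff shifter*: an observed i.i.d. shock of known density that moves current payoffs but not transitions.

- We derive moment conditions whose only unknowns are the reward and the parameters of the error law (Theorem 1). They contain no choice probability, value function or transition kernel.
- With an anchor action and the usual regression condition on the features, these moments identify a linear reward together with the logit scale or probit covariance (Theorem 3). Gradient descent attains mean squared error $C/N$, with one constant $C$ for all state spaces and kernels (Theorem 4). This is the main result.
- Reward realizability alone gives a polynomial rate for any finite class (Theorem 6). Without realizability, each trajectory yields a nearly unbiased label for the reward (Theorem 7).
- The conditions on the shifter cannot simply be dropped. For logit errors, finite support rules out uniform consistency and bounded support rules out the $N^{-1/2}$ rate. The policy is unlearnable whatever the shifter (Theorem 8).

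Section 2 reviews earlier work and Section 3 states the model. Section 4 develops the moment conditions, Section 5 the algorithm, and Section 6 the guarantees. All proofs are in the appendix.

## 2 Related works

Table 1 lists what each method must learn or know in addition to the reward. Rawat and Rust (2026) survey both literatures. To our knowledge, no earlier estimator has an error bound that is uniform over state spaces and unknown, unrestricted transitions.

| Method | Also learned or known |
|---|---|
| Nested fixed point (Rust, 1987) | transition kernel |
| Hotz and Miller (1993) | policy, transition kernel |
| Adusumilli and Eckardt (2019) | policy, value terms |
| GLADIUS (KYJ) | $Q^*$, continuation value |
| van der Laan, Kallus and Bibaut (2025) | policy, a $Q$-function |
| van der Laan, Bibaut and Kallus (2025) | policy, transition-dependent nuisances |
| Schlaginhaufen and Kamgarpour (2026) | transition kernel (known) |
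| **This paper** | density of the shifter (known) |

*Table 1: Requirements of DDC and IRL methods.*

### 2.1 Dynamic discrete choice model estimation literature

Kalouptsidi, Scott and Souza-Rodrigues (2021) and Chou, Ridder and Shi (2025) obtain linear equations without a transition model, but both start from choice probabilities. Hidden states are usually handled by restricting their form (Kasahara and Shimotsu, 2009; Hu and Shum, 2012; Bunting, 2022) or by set identification (Berry and Compiani, 2023).

Our shifter is a special regressor in the sense of Lewbel (2000). Heckman and Navarro (2007) and Aguirregabiria (2010) use regressors with large support to identify dynamic models. The idea that indifference at the margin reveals costs is used by Eisenhauer, Heckman and Vytlacil (2015) in a static Roy model.

We also borrow several tools:

- the Williams–Daly–Zachary identity (McFadden, 1981);
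- integration by parts against a density (Powell, Stock and Stoker, 1989);
- Stein's identity and its version for infinitely divisible laws (Stein, 1981; Arras and Houdré, 2019);
- analytic continuation in a regressor, as in Bunting (2022).

### 2.2 Offline inverse reinforcement learning literature

We take from KYJ the goal of a single gradient-based risk minimization, and the anchor normalization of Magnac and Thesmar (2002). Van der Laan, Bibaut and Kallus (2025) obtain $N^{-1/2}$ inference under rate conditions on their nuisance estimators. Schlaginhaufen and Kamgarpour (2026) obtain that rate for linear rewards on general state spaces, with an objective that requires planning in the true model.

Our weighted returns resemble per-decision importance sampling (Precup, Sutton and Singh, 2000), but the weights are signed and do not involve the policy. Our lower bounds hide types in a large state space, as in Foster et al. (2022).

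## 3 Problem set-up and backgrounds

### 3.1 Setup: DDC model with a payoff shifter

The action set is $\mathcal A=\{0,\dots,J\}$. We extend vectors in $\mathbb R^J$ to $\mathbb R^{\mathcal A}$ by a zero in coordinate $0$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

In period $t$ the agent sees a state $x_t$ in a standard Borel space $\mathcal X$, a shifter $z_t\in\mathbb R^J$, and errors $\epsilon_t\in\mathbb R^{\mathcal A}$. Action $a$ pays
$$r^*(x_t,a)+z_{t,a}+\epsilon_{t,a},\qquad |r^*|\le R .$$
The variables $z_t$ and $\epsilon_t$ have fixed laws. They are independent of each other and, jointly, of $x_t$ and the past. The state starts from $x_0\sim\nu_0$. Given everything up to time $t$, it moves to $x_{t+1}\sim P(\cdot\mid x_t,a_t)$. The discount factor $\beta\in(0,1)$ is known.

The error law has an unknown parameter $\psi^*\in\Psi$. For known $0<\lambda_0\le\lambda_1$, we consider two families.

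- **Logit.** The $\epsilon_a$ are i.i.d. mean-zero Gumbel with scale $\psi^*=\lambda^*\in[\lambda_0,\lambda_1]$.
- **Probit.** The error of action $0$ is zero, and the others are $\mathcal N(0,\Sigma^*)$. Here $\psi^*=\Sigma^*$ and $\lambda_0I\preceq\Sigma^*\preceq\lambda_1I$.

Rewards are measured in the units of $z$, so an unknown error scale amounts to an unknown price coefficient.

Let $M(u)=\mathbb E\max_a(u_a+\epsilon_a)$. By the Williams–Daly–Zachary identity, $\pi(u)=\nabla M(u)$ is the vector of choice probabilities at payoffs $u$. The Bellman equation is
$$V(x)=\mathbb E_z\,M\big(Q(x,\cdot)+z\big),\qquad Q(x,a)=r^*(x,a)+\beta\,\mathbb E[V(x')\mid x,a].\tag{1}$$
The agent chooses $a$ with probability $\pi_a(v(x)+z)$, where $v(x)=Q(x,\cdot)-Q(x,0)$. The bounded solution $V$ is within $R/(1-\beta)$ of the constant that solves (1) for $r^*=0$. Hence
$$v(x)\in K:=[-B,B]^J,\qquad B=2R/(1-\beta).$$
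For logit errors with $\lambda^*=1$, this is the maximum-entropy IRL model of KYJ with state $(x,z)$.

The data are $N\ge2$ independent trajectories $(w_t,z_t,a_t)_{t<H}$. Here $w_t=w(x_t)$ is the recorded part of the state. It may be all of $x_t$ or only a small part.

### 3.2 Assumptions

**Assumption 1 (Anchor action).** A known function $r_0(w,a)$ with $|r_0|\le R$ satisfies $r^*(x,0)=r_0(w(x),0)$.

**Assumption 2 (Shifter).** The shifter has a known $C^1$ density $f$ with finite second moment. We write $U=\{f>0\}$.

**Assumption 3 (Regularity).** For probit, $\int_U|\nabla f|^2/f<\infty$. For logit, $f>0$, $\nabla\log f$ is bounded, and $f(z')\le C_fe^{\omega\|z-z'\|_\infty}f(z)$ for some $C_f$ and some $\omega<1/\lambda_1$.

For probit, the shifter may be Gaussian or have arbitrarily small support. For logit it needs heavier tails than the errors. Independent Student $t$ coordinates with finite variance and any scale qualify.

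We assume nothing about $\mathcal X$ or $P$. An object is *universal* if it depends only on $J,\beta,R,f,\lambda_0,\lambda_1$ and on the parameters $\delta,\gamma$ where these appear. The letters $c,C$ denote positive universal constants.

## 4 The reward-only framework

### 4.1 Steered returns

Along a trajectory, the realized payoff contains the error of the chosen action, which we do not see. Hotz and Miller (1993) replace it by a nonlinear function of the choice probabilities. We replace it by a known function of $(z_t,a_t)$.

Let $\mathbf e_a$ be the unit vectors of $\mathbb R^{\mathcal A}$. Define $\bar{\mathbf e}_a\in\mathbb R^J$ by $\bar{\mathbf e}_a=\mathbf e_a$ for $a\ge1$ and $\bar{\mathbf e}_0=-(1,\dots,1)$. Moving $z$ along $\bar{\mathbf e}_a$ favors action $a$. For a function $F$ on $\mathbb R^J$, put
$$\text{logit:}\quad L^\lambda_aF(z)=\int_0^\infty\big[F(z-y\bar{\mathbf e}_a)-F(z)\big]k_\lambda(y)\,dy,\qquad k_\lambda(y)=\frac1{e^{y/\lambda}-1},$$
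$$\text{probit:}\quad L^\Sigma_aF(z)=-(\Sigma\nabla F(z))_a .$$
A *candidate* $\psi$ is any symmetric matrix for probit, and any element of $\{0\}\cup\Psi$ for logit. We set $L_a^\psi=0$ when $\psi=0$.

**Definition 1 (Fields).** A *field* is a function $g\in C_c^\infty(U;\mathbb R^J)$. Its weights are
$$F_g=f+\operatorname{div}g,\qquad \rho_g=\frac{F_g}f,\qquad c_g^\psi(z,a)=\rho_g(z)z_a+\frac{g_a(z)+L_a^\psi F_g(z)}{f(z)} .$$

Weighting by $\rho_g$ replaces the law of the shifter by the signed density $F_g$. This is done after the data are collected and involves no intervention.

**Definition 2 (Steered returns).** A *rule* $\sigma$ of length $T$ picks, for each $t<T$, a field $g_t$ from a finite set as a measurable function of $(w_0,a_0,\dots,w_t)$. It sets $g_t=0$ for $t\ge T$. We write $\varnothing$ for the rule of length zero. The return of a bounded reward $r$ is
$$G_\sigma(r,\psi)=\sum_{t\ge0}\beta^tW_t\big[\rho_{g_t}(z_t)\,r(x_t,a_t)+c^\psi_{g_t}(z_t,a_t)\big],\qquad W_t=\prod_{j<t}\rho_{g_j}(z_j).$$

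The return is affine in $r$. It is observable whenever $r$ depends on $x$ only through $w$.

**Theorem 1 (Every rule has the same value).** *Under Assumptions 2 and 3, every rule $\sigma$ satisfies*
$$\mathbb E[G_\sigma(r^*,\psi^*)\mid x_0]=V(x_0).$$

Subtracting the returns of two rules eliminates $V$ and leaves an equation in $(r^*,\psi^*)$ alone.

**Example.** Take binary probit with $z\sim\mathcal N(0,\tau^2)$, and put $\chi=1+\Sigma^*/\tau^2$. The proof of Theorem 1 also applies to the rapidly decaying field $g=-\tau^2f$. Using it once and subtracting $G_\varnothing$ gives
$$\mathbb E\Big[z_0\sum_{t\ge0}\beta^t\big(r^*(x_t,a_t)+\chi z_ta_t\big)\,\Big|\,x_0\Big]=\chi\tau^2\,\mathbb P(a_0=1\mid x_0).$$
This is a linear instrumental-variables equation for $(r^*,\chi)$, valid for any dynamics.

### 4.2 Identification via expected risk minimization

It remains to show that such equations determine the reward, with a strength that does not depend on the environment. We compare a rule that mimics "play $a$, then the anchor" with one that mimics "always play the anchor".

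**Lemma 2 (Approximate inversion).** *Suppose Assumption 2 holds and let $\delta>0$. There are universal rules $\sigma_0,\dots,\sigma_J$ such that $Z_a=G_{\sigma_a}-G_{\sigma_0}$ satisfies*
$$\big|\mathbb E[Z_a(r,\psi)\mid x_0]-(r-r^*)(x_0,a)\big|\le\delta\big(\|r-r^*\|_\infty+|\psi-\psi^*|\big)$$
*for $\psi=0$ and every bounded $r$ with $r(\cdot,0)=r^*(\cdot,0)$. Under Assumption 3, the rules can be chosen so that this holds for every candidate $\psi$.*

The error vanishes at the truth, so a fixed $\delta$ causes no bias.

**Assumption 4 (Linear reward).** We have $r^*=r_{\theta^*}$, where $r_\theta=r_0+\theta^\top\varphi(w,a)$ and $\theta^*\in\Theta=\{\theta\in\mathbb R^d:|\theta|\le R\}$. The known features satisfy $\varphi(w,0)=0$, $|\varphi|\le1$, and
$$\mathbb E\sum_a\varphi(w_0,a)\varphi(w_0,a)^\top\succeq\gamma I\qquad\text{for a known }\gamma>0 .$$

The unrecorded part of $x$ may still drive transitions, and hence choices, in any way.

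Take the rules of Lemma 2 with $\delta=\gamma/(4J)$, together with rules $\tau_1,\dots,\tau_I$ of length one. Define
$$m(\theta,\psi)=\Big(\sum_{a\ge1}\varphi(w_0,a)Z_a(r_\theta,\psi),\ \big(G_{\tau_i}(r_\theta,\psi)-G_\varnothing(r_\theta,\psi)\big)_{i\le I}\Big),\qquad \mathcal R_{\exp}=|\mathbb E\,m|^2 .$$

**Theorem 3 (Uniform identification).** *Under Assumptions 1–4, there are universal $\tau_1,\dots,\tau_I$ and $\kappa>0$ such that $\mathcal R_{\exp}(\theta^*,\psi^*)=0$ and*
$$\mathcal R_{\exp}(\theta,\psi)\ge\kappa^2\big(|\theta-\theta^*|^2+|\psi-\psi^*|^2\big).$$
*This holds for all $\theta\in\mathbb R^d$, with any $\psi\in\Psi$ for logit and any symmetric $\psi$ for probit.*

## 5 Algorithm for reward-only IRL

**Algorithm 1.**

1. Compute $m(\theta,\psi)$ on each trajectory, cutting every return after $H$ periods. Let $\hat m$ be the average and put $\mathcal R_{\rm emp}=|\hat m|^2$.
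2. For probit, run $\lceil C\log N\rceil$ steps of projected gradient descent on $\mathcal R_{\rm emp}$ over $\Theta\times\Psi$. Use any starting point and a small universal step size.
3. For logit, do the same over $\Theta$ for each $\lambda$ in a grid of mesh $N^{-1/2}$ in $\Psi$. Keep the pair with the smallest risk.
4. Return $(\hat\theta,\hat\psi)$.

The fields are functions on $\mathbb R^J$ and are fixed before any data are seen. Counting each evaluation of a weight or feature as one operation, the running time is polynomial in $N$, $H$ and $d$.

## 6 Theoretical guarantees

### 6.1 Global convergence at the parametric rate

**Theorem 4 (Main result).** *Suppose Assumptions 1–4 hold and $H\ge(\log N)/(1-\beta)$.*

*(a) With probability at least $1-C/N$, the risk $\mathcal R_{\rm emp}$ is a quadratic with Hessian between $cI$ and $CI$. This holds in $(\theta,\Sigma)$ for probit, and in $\theta$ at every $\lambda$ for logit.*

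*(b) For every state space, transition kernel and recording map $w$, Algorithm 1 satisfies*
$$\mathbb E\big[|\hat\theta-\theta^*|^2+|\hat\psi-\psi^*|^2\big]\le\frac CN .$$

The rate is optimal, since the model contains static binary choice. Because $|\varphi|\le1$, the bound also controls the reward at every state, visited or not.

The constant given by our proof grows at least exponentially in $1/(1-\beta)$, and the fields come from an existence argument. Both drawbacks disappear in the following case. It covers anchors such as engine replacement in Rust's bus model.

**Proposition 5 (Special case: renewal anchor).** *In the setting of Theorem 4, suppose that the errors are logit with known scale, $f$ is a product of Student $t$ densities, and $P(\cdot\mid x,0)$ does not depend on $x$. Then the theorem holds with rules of length two and weights $f(z-\zeta\bar{\mathbf e}_a)/f(z)$. For fixed $J,R,\lambda^*,f$, the shift $\zeta$ and the constants $C$ and $1/c$ are polynomial in $1/(1-\beta)$ and $1/\gamma$.*

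### 6.2 General reward classes

Write $\|h\|_p^p=\mathbb E\sum_{a\ge1}|h(x_0,a)|^p$. Since $\nu_0$ is arbitrary, the results below also apply from any later date. Let $\mathcal F$ be a finite class of functions $r(w,a)$ with $|r|\le R$ and $r(\cdot,0)=r_0(\cdot,0)$.

**Theorem 6 (Reward realizability suffices).** *Suppose Assumptions 1–3 hold, $\psi^*$ is known, $r^*\in\mathcal F$, and $H\ge(\log N)/(1-\beta)$. There are an estimator $\hat r$ and a universal $\alpha>0$ such that*
$$\mathbb E\|\hat r-r^*\|_1\le C\Big(\frac{\log(2|\mathcal F|)}N\Big)^{\alpha}.$$

We do not claim that the exponent from our proof is optimal. The next result needs neither realizability, nor Assumption 3, nor knowledge of $\psi^*$. The reward may depend on the unrecorded state.

**Theorem 7 (Reduction to regression).** *Suppose Assumptions 1 and 2 hold and let $\delta>0$. For a universal $H$, there are statistics $Y_1,\dots,Y_J$ of one recorded trajectory such that*
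$$\big|\mathbb E[Y_a\mid x_0]-r^*(x_0,a)\big|\le\delta,\qquad \mathbb E[Y_a^2\mid x_0]\le C .$$
*Least squares on these labels over $\mathcal F$ gives*
$$\mathbb E\|\hat r-r^*\|_2^2\le\min_{r\in\mathcal F}\|r-r^*\|_2^2+4RJ\delta+C\sqrt{\log(2|\mathcal F|)/N}.$$

### 6.3 What cannot be learned

Consider binary logit with known $\lambda^*=1$ and $R\ge4/\beta$. Let the shifter have any known law $\mu_z$ with finite mean. Let $\mathcal E_N$ be the minimax mean squared error for $\theta^*$ over all finite, fully recorded state spaces and all kernels. We impose Assumptions 1 and 4 with $d=\gamma=1$, and allow $H=\infty$.

**Theorem 8 (Limits).**

*(a) If $\mu_z$ has finite support, then $\inf_N\mathcal E_N>0$.*

*(b) If $\mu_z$ has bounded support, then $N\mathcal E_N\to\infty$.*

*(c) For every $\mu_z$ there is $c_0>0$ with the following property. For every $N$, every estimator of the choice probability at a fresh $(x_0,z_0)$ has worst-case expected absolute error at least $c_0$, even if the reward is known.*

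Logit thus has three regimes. A finitely supported shifter does not permit uniform consistency. A smooth density with bounded support permits it (Theorem 7), but not at rate $N^{-1/2}$. Heavy tails give $N^{-1/2}$. Probit attains $N^{-1/2}$ even with arbitrarily small support. This is the opposite of two-period static panels, where only logit errors allow that rate (Chamberlain, 2010).

**Remark. Comparison with Imitation Learning.** KYJ observe that, given a class containing $Q^*$, imitation solves only a part of the IRL problem. When only the reward class is given, the order reverses. Under Assumptions 2 and 3, on one and the same family of environments, the reward is learnable at rate $N^{-1/2}$ and the policy is not learnable at any rate.

## 7 Conclusion

A transitory payoff shifter removes the state space from DDC estimation. The reward satisfies linear equations with observable coefficients, and an anchor action makes them well conditioned uniformly over environments.

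Relative to KYJ, we require the shifter and trajectories of logarithmic length. In exchange we need no value class and no Jacobian condition, and the state need not be fully recorded. Predicting behavior in a new environment still requires a model of that environment. Unknown shifter densities, sharp horizon dependence and empirical performance remain open.

## Appendix A: Technical Proofs

Throughout, $\pi$ is the choice probability map under the true $\psi^*$. Statements about $\psi\ne0$ use Assumption 3. Statements about $\psi=0$ use only Assumption 2.

### A.1 The selection term is linear in the choice probabilities

Put $S_0=0$ and
$$S_\lambda(u)=\sum_{a\in\mathcal A}\int_0^\infty\big[\pi_a(u+y\mathbf e_a)-\pi_a(u)\big]k_\lambda(y)\,dy,\qquad S_\Sigma(u)=\sum_{a,b\ge1}\Sigma_{ab}\,\partial_b\pi_a(u).\tag{A1}$$
Like $\pi$, these are unchanged when a constant is added to all coordinates of $u$.

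**Lemma 9.** *For every field $g$ and candidate $\psi$:*

*(i) $S_{\psi^*}(u)=M(u)-u\cdot\pi(u)$.*

*(ii) $\int\sum_a\pi_a(u+z)L_a^\psi F_g(z)\,dz=\int F_g(z)S_\psi(u+z)\,dz$.*

*(iii) $L_a^\psi F_g$ vanishes outside $U$. The function $L_a^\psi F_g/f$ and its derivative in $\psi$ are bounded, uniformly over $\Psi$, by an element of $L^2(f)$.*

*Proof.* **Logit.** Writing $\pi_a=\pi_a(u)$, we have
$$\pi_a(u+y\mathbf e_a)-\pi_a=\frac{\pi_a(1-\pi_a)(e^{y/\lambda^*}-1)}{1-\pi_a+\pi_ae^{y/\lambda^*}} .\tag{A2}$$
Multiplying by $k_{\lambda^*}$ and integrating over $y$ gives $-\lambda^*\pi_a\log\pi_a$. Since $M(u)=\lambda^*\log\sum_ae^{u_a/\lambda^*}$, these terms sum to $M-u\cdot\pi$. This proves (i).

Assumption 3 gives $|F_g|+|\nabla F_g|\le C_gf$ for a constant $C_g$. After enlarging $C_g$, it therefore gives
$$|F_g(z-y\bar{\mathbf e}_a)-F_g(z)|\le C_g\min(y,1)\,e^{\omega y}f(z).$$
Both $k_\lambda$ and $\partial_\lambda k_\lambda$ are at most $C(y+1/y)e^{-y/\lambda_1}$. This proves (iii) and justifies Fubini's theorem. For (ii), substitute $z\mapsto z+y\bar{\mathbf e}_a$ and use $\pi(u+y\bar{\mathbf e}_a)=\pi(u+y\mathbf e_a)$.

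**Probit.** Differentiating the Gaussian density gives, for $b\ge1$,
$$\partial_b\pi_a(u)=\mathbb E\big[(\Sigma^{*-1}\epsilon)_b\,\mathbf 1\{a\text{ is chosen at }u\}\big].\tag{A3}$$
Hence $S_{\Sigma^*}(u)=\sum_a\mathbb E[\epsilon_a\mathbf 1\{a\text{ is chosen}\}]=M-u\cdot\pi$, which is (i).

By Cauchy–Schwarz, $\nabla f$ is integrable, so (ii) follows by integration by parts. Finally, $\nabla f=0$ wherever $f=0$, and $\nabla F_g/f\in L^2(f)$. This gives (iii). ∎

### A.2 A bias formula and the proof of Theorem 1

Let $h=r-r^*$ and define
$$p^g(v)=\int F_g(z)\pi(v+z)\,dz,\qquad q^g(v)=\int F_g(z)(S_\psi-S_{\psi^*})(v+z)\,dz .$$
Fix $x$ and write $Q=Q(x,\cdot)$ and $v=v(x)$. Given $(x,a)$, the next state is independent of $z$. Lemma 9 therefore gives
$$
\begin{aligned}
&\mathbb E\big[\rho_g(z)\big(r(x,a)+\beta V(x')\big)+c_g^\psi(z,a)\mid x\big]\\
&\quad=\int F_g\,\big[(Q+z+h(x,\cdot))\cdot\pi(Q+z)+S_\psi(Q+z)\big]dz+\int g\cdot\pi(Q+z)\,dz\\
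&\quad=\int F_g\,M(Q+z)\,dz+\int g\cdot\pi(Q+z)\,dz+p^g(v)\cdot h(x,\cdot)+q^g(v).
\end{aligned}
$$
Since $\nabla M=\pi$, we have $\int(\operatorname{div}g)M(Q+z)\,dz=-\int g\cdot\pi(Q+z)\,dz$. The two integrals in the last line thus sum to $\int fM(Q+z)\,dz=V(x)$.

Apply this at time $t$, multiply by $\beta^tW_t$, and sum over $t$. The terms in $V$ telescope, because $V$ and $\sup_t|W_t|$ are bounded. We obtain
$$\mathbb E[G_\sigma(r,\psi)\mid x_0]=V(x_0)+\sum_{t\ge0}\beta^t\,\mathbb E[W_tb_t\mid x_0],\qquad b_t=p^{g_t}(v(x_t))\cdot h(x_t,\cdot)+q^{g_t}(v(x_t)).\tag{A4}$$
At $(r^*,\psi^*)$ every $b_t$ is zero. This proves Theorem 1. ∎

Rules do not look at past shifters, so these can be integrated out. For bounded $\Gamma=\Gamma(x_0,a_0,\dots,x_t)$,
$$\mathbb E[W_t\Gamma\mid x_0]=\sum_{a_0,\dots,a_{t-1}}\int\Gamma\,\prod_{j<t}p^{g_j}_{a_j}(v(x_j))\,P(dx_{j+1}\mid x_j,a_j).\tag{A5}$$
For the zero field, $p^g$ is a probability vector. If every field of the rule satisfies $\|p^g\|_1\le1+\eta$ on $K$, it follows that
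$$|\mathbb E[W_t\Gamma\mid x_0]|\le(1+\eta)^{T}\|\Gamma\|_\infty .\tag{A6}$$

### A.3 Existence of universal fields

Write $S_\psi-S_{\psi^*}=\pm|\psi-\psi^*|\,\bar S$, with $\bar S$ as follows.

- For probit, $\bar S=S_D$ with $D$ symmetric and $|D|=1$.
- For logit and $\psi=0$, $\bar S=-\sum_a\pi_a\log\pi_a$.
- For logit and $\psi=\lambda\in\Psi$, $\bar S$ is given by (A1) with kernel $\bar k=\int_0^1(\partial_\lambda k)_{\lambda^*+s(\lambda-\lambda^*)}\,ds>0$. This case is included only under Assumption 3.

Put $\xi(z)=\big(\pi(v+z),\bar S(v+z)\big)$. Let $\Omega$ be the compact set of parameters on which $\xi$ depends: $v\in K$, $\psi^*\in\Psi$, and $D$ or $\psi$. Then $\xi$ is bounded and jointly continuous on $\mathbb R^J\times\Omega$. Moreover,
$$\xi(\zeta\bar{\mathbf e}_a)\to(\mathbf e_a,0)\quad\text{uniformly on }\Omega\text{ as }\zeta\to\infty .\tag{A7}$$
This is clear for $\pi$ and for the entropy. For the kernel $\bar k$, use (A2) and dominated convergence. For probit, (A3) gives $|\partial_b\pi_a|\le C\sqrt{\pi_a(1-\pi_a)}$.

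Let $\mathcal L$ be the closure in $C(\Omega;\mathbb R^{J+2})$ of the linear space $\{\int(\operatorname{div}g)\,\xi\,dz: g\text{ a field}\}$.

**Lemma 10.** *For every $z'\in\mathbb R^J$, the function $\xi(z')-\int f\xi\,dz$ belongs to $\mathcal L$.*

*Proof.* Let $\mu$ be a vector of finite signed measures on $\Omega$ that annihilates $\mathcal L$. Put $\Xi(z)=\langle\mu,\xi(z)\rangle$. Then $\int\Xi\operatorname{div}g=0$ for every field, so $\Xi$ is constant on every ball in $U$.

For logit under Assumption 3, $U=\mathbb R^J$, so $\Xi$ is constant. In the other cases $\xi$ extends holomorphically in $z$ to a fixed complex neighborhood of $\mathbb R^J$, with local bounds uniform on $\Omega$. For probit this holds because $\xi$ consists of Gaussian convolutions and their derivatives. For logit it holds because $\sum_be^{(v_b+z_b)/\lambda^*}$ has positive real part when $\|\operatorname{Im}z\|_\infty<\lambda_0$. Thus $\Xi$ is real analytic, and again constant.

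Hence $\mu$ annihilates $\xi(z')-\int f\xi$. The Hahn–Banach and Riesz theorems give the claim. ∎

**Lemma 11.** *(a) Let $p\in\mathbb R^{\mathcal A}$ have coordinates summing to one, and let $\eta>0$. There is a field $g$ with $\|\int F_g\xi\,dz-(p,0)\|_1\le\eta$ on $\Omega$.*

*(b) Suppose Assumption 3 holds and let $\Lambda>0$. There are fields $g^{(1)},\dots,g^{(I)}$ and $s_0>0$ with the following property. For each $\psi^*\in\Psi$ and each $\psi$ as in Theorem 3, some index $i$ and some sign satisfy, for all $v\in K$,*
$$\pm\int(\operatorname{div}g^{(i)})(S_\psi-S_{\psi^*})(v+z)\,dz\ge|\psi-\psi^*|\Big(s_0+\Lambda\Big\|\int(\operatorname{div}g^{(i)})\,\pi(v+z)\,dz\Big\|_1\Big).$$

*Proof.* (a) By Lemma 10 and (A7), $(\mathbf e_a,0)-\int f\xi\in\mathcal L$ for every $a$. Combine these with weights $p_a$, which may be negative.

(b) It suffices to find finitely many $(\tilde\pi,\tilde S)\in\mathcal L$ such that, for each $(\psi^*,\psi)$, one of them satisfies
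$$\pm\tilde S\ge2s_0+\Lambda\|\tilde\pi\|_1\quad\text{on }K .\tag{A8}$$
Close enough approximation by fields then gives the claim. Note that $\xi(z')-(\mathbf e_b,0)\in\mathcal L$ for all $z'$ and $b$.

**Logit.** We have $\partial_\lambda k_\lambda(y)\ge(y/\lambda^2)e^{-y/\lambda}$. For $y\ge1$, restricting the integral that defines $\bar k$ to $s\le1/y$ gives $\bar k(y)\ge ce^{-y/\lambda^*}$.

If $\pi_a\le1/2$ and $1\le y\le\lambda_0\log(1/\pi_a)$, the increment (A2) is at least $c\pi_ae^{y/\lambda^*}$. All increments are nonnegative. So whenever $\pi_0\ge1/2$,
$$\bar S\ge c\sum_{a\ge1}\pi_a\big(\lambda_0\log(1/\pi_a)-1\big).$$
Also $\|\pi-\mathbf e_0\|_1=2\sum_{a\ge1}\pi_a$. At $v+\zeta\bar{\mathbf e}_0$, the ratio $\bar S/\|\pi-\mathbf e_0\|_1$ therefore tends to infinity uniformly as $\zeta\to\infty$. Fix $\zeta$ so that it exceeds $2\Lambda$. By compactness, $\xi(\zeta\bar{\mathbf e}_0)-(\mathbf e_0,0)$ satisfies (A8) for some $s_0>0$.

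**Probit.** Fix $a\ne b$ in $\mathcal A$. Choose $z'$ with $z'_a-z'_b=-\zeta$, and let $z'_j-z'_b\to-\infty$ for all other actions $j$. Formula (A3) also holds for the choice between $a$ and $b$ alone. It follows that $\xi(z')-(\mathbf e_b,0)$ converges, uniformly on $\Omega$, to
$$\Big(\Phi(y)(\mathbf e_a-\mathbf e_b),\ D[a,b]\,\Phi'(y)/s_{ab}\Big)\in\mathcal L,\qquad y=\frac{v_a-v_b-\zeta}{s_{ab}} .$$
Here $\Phi$ is the normal distribution function, $s_{ab}^2=\operatorname{Var}(\epsilon_a-\epsilon_b)$, and $D[a,b]=D_{aa}+D_{bb}-2D_{ab}$, with row and column $0$ of $D$ equal to zero.

The quantity $\max_{a\ne b}|D[a,b]|$ is a norm on symmetric matrices, so some pair has $|D[a,b]|\ge c$. The Mills ratio $\Phi'(y)/\Phi(y)$ tends to infinity as $y\to-\infty$. Hence one large $\zeta$ gives (A8), with the sign of $D[a,b]$. ∎

### A.4 Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Let $g^a$ be the field of Lemma 11(a) for $p=\mathbf e_a$. The rule $\sigma_a$ uses $g^a$ at $t=0$ and the anchor field $g^0$ at $1\le t<T$.

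Put $E=\|h\|_\infty+|\psi-\psi^*|$. In (A4) we have $|b_0-h(x_0,a)|\le\eta E$. For $1\le t<T$ we have $|b_t|\le\eta E$, because $h(\cdot,0)=0$. For $t\ge T$ we have $|b_t|\le CE$, with $C$ independent of $T$ and $\eta$. By (A6),
$$\big|\mathbb E[G_{\sigma_a}\mid x_0]-V(x_0)-h(x_0,a)\big|\le(1+\eta)^T\Big(T\eta+\frac{C\beta^T}{1-\beta}\Big)E .$$
Choose $T$ and then $\eta$ to make this at most $\delta E/2$. Subtract the case $a=0$. ∎

*Proof of Theorem 3.* Theorem 1 gives $\mathbb Em(\theta^*,\psi^*)=0$. Put $E_\theta=|\theta-\theta^*|$ and $E_\psi=|\psi-\psi^*|$, so that $\|h\|_\infty\le E_\theta$.

Suppose first that $E_\theta\ge E_\psi$. By Lemma 2 and Assumption 4, the first block of $\mathbb Em$ has norm at least
$$\gamma E_\theta-J\delta(E_\theta+E_\psi)\ge\gamma E_\theta/2 .$$

Now suppose $E_\theta<E_\psi$, and let $\tau_i$ use the field $g^{(i)}$. By (A4) and (A5), with $v=v(x_0)$,
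$$\mathbb E[G_{\tau_i}-G_\varnothing\mid x_0]=\int(\operatorname{div}g^{(i)})\big[(S_\psi-S_{\psi^*})(v+z)+\pi(v+z)\cdot\tilde h(x_0,\cdot)\big]dz .$$
Here $\tilde h(x,a)=h(x,a)+\sum_{t\ge1}\beta^t\mathbb E[b_t\mid x_0=x,a_0=a]$, with $b_t$ computed from the zero field. Thus $|\tilde h|\le C_1E_\psi$, where $C_1$ is universal and does not depend on the $g^{(i)}$.

Take the fields of Lemma 11(b) with $\Lambda=C_1$. The index and sign there do not depend on $x_0$. So one coordinate of $\mathbb Em$ has absolute value at least $s_0E_\psi$. The theorem follows with $\kappa=\min(\gamma/2,s_0)/\sqrt2$. ∎

### A.5 Proof of Theorem 4

We can write $m=m_0+A\theta+m_1(\psi)$, where $m_1$ is linear for probit and $C^1$ for logit. The weights $W_t$ are bounded. By Lemma 9(iii) and Minkowski's inequality, $m_0$, $A$, $m_1(\psi)$ and $\partial_\psi m_1(\psi)$ have second moments at most $C$. For $A$ this uses $|\varphi\varphi'^\top|\le1$ for any two feature vectors, so $d$ does not enter. Cutting the returns at $H$ changes each of these quantities by at most $C\beta^H\le C/N$ in $L^2$.

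Let $\Delta=\sup_{\Theta\times\Psi}|\hat m-\mathbb Em|$. Then
$$\mathbb E\Delta^2\le C/N .\tag{A9}$$
For the affine terms this is the variance of a sample mean. For logit, bound the supremum over $\lambda$ by the deviation at $\lambda_0$ plus the integral of the deviation of $\partial_\lambda m_1$.

(a) The map $\mathbb Em$ is affine in the variables being optimized. By Theorem 3 and the moment bounds, its Jacobian has singular values in $[\kappa,C]$. By Chebyshev's inequality, the Jacobian of $\hat m$ is within $\kappa/2$ of it with probability at least $1-C/N$. For logit this Jacobian does not depend on $\lambda$. This proves (a).

(b) On the event in (a), each projected gradient step shrinks the distance to the constrained minimizer by a universal factor. After $C\log N$ steps that distance is at most $1/N$.

Compare the output with $(\theta^*,\psi^*)$ for probit, and with $\theta^*$ and the grid point nearest $\lambda^*$ for logit. Since $\mathbb Em$ is $C$-Lipschitz and vanishes at the truth, $|\hat m(\hat\theta,\hat\psi)|\le\Delta+CN^{-1/2}$. Theorem 3 then gives
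$$\kappa\,\big|(\hat\theta,\hat\psi)-(\theta^*,\psi^*)\big|\le2\Delta+CN^{-1/2}.$$
Outside that event, the error is at most the diameter of $\Theta\times\Psi$. Squaring and using (A9) proves (b). ∎

### A.6 Proof of Proposition 5

In this proof, constants depend only on $J,R,\lambda^*,f$. Put
$$g^a(z)=-\zeta\bar{\mathbf e}_a\int_0^1f(z-s\zeta\bar{\mathbf e}_a)\,ds,\qquad\text{so that}\qquad F_{g^a}=f(\cdot-\zeta\bar{\mathbf e}_a).$$
Student densities satisfy $|\nabla f|\le Cf$ and $f(z')\le C(1+|z-z'|)^Cf(z)$. Hence $g^a$, $F_{g^a}$ and their first derivatives are bounded by $\operatorname{poly}(\zeta)f$. These bounds replace compact support in Lemma 9 and in the integration by parts behind (A4).

If $\zeta\ge8B$ and $\|z\|_\infty\le\zeta/8$, action $a$ leads by at least $\zeta/2$ at $v+z+\zeta\bar{\mathbf e}_a$. By Chebyshev's inequality, $\|p^{g^a}-\mathbf e_a\|_1\le\eta$ on $K$ once $\zeta=C(B+\eta^{-1/2})$.

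Let $\sigma_a$ use $g^a$ and then $g^0$. Let $V_h$ be the expected discounted sum of $h$ under the agent's policy. By (A4) and (A5) at $\psi=\psi^*$,
$$\mathbb E[G_{\sigma_a}\mid x_0]=V(x_0)+h(x_0,a)+\beta^2\!\int V_h\,dP(\cdot\mid x,0)+O\Big(\frac{\eta\|h\|_\infty}{1-\beta}\Big).$$
The integral is a constant and cancels in $Z_a$. With $\eta=c\gamma(1-\beta)$, the conclusion of Lemma 2 holds at $\psi=\psi^*$ with $\delta=\gamma/(4J)$.

Keep only the first block of $m$. Then $\kappa\ge\gamma/2$, and all second moments are polynomial in $\zeta$ and $1/(1-\beta)$. The proof of Theorem 4 now applies. ∎

### A.7 Proofs of Theorems 6 and 7

We use a standard consequence of symmetrization and Massart's lemma. If $n$ functions share an envelope $\bar E$, the expected largest deviation of their sample means is at most
$$2\sqrt{2\log(2n)\,\mathbb E\bar E^2/N}.\tag{A10}$$

*Proof of Theorem 6.* The idea is to use negative weights so that every steered term of (A4) has the same sign. Fields of fixed accuracy then suffice.

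Let $\eta=(1-\beta)/(10J)$. For $s\in\{\pm1\}^J$, apply Lemma 11(a) with $p_a=2\eta s_a$ for $a\ge1$. The resulting field $g^s$ satisfies, on $K$,
$$s_ap^{g^s}_a\ge\eta\ \ (a\ge1),\qquad p_0^{g^s}>0,\qquad\|p^{g^s}\|_1\le1+(1-\beta)/2 .$$

For a function $h(w,a)$ and $\iota=\pm1$, define a rule $\sigma(h,\iota)$ of length $T$. It keeps a sign $\varsigma_t$, starting from $\varsigma_0=\iota$. At time $t<T$ it uses $g^s$ with $s_a=\varsigma_t\operatorname{sgn}h(w_t,a)$, where $\operatorname{sgn}0=1$. It then sets $\varsigma_{t+1}=\varsigma_ts_{a_t}$ if $a_t\ge1$, and $\varsigma_{t+1}=\varsigma_t$ otherwise.

Take $h=r-r^*$ and $\psi=\psi^*$. For $t<T$, the product in (A5) has sign $\iota\varsigma_t$, and
$$b_t=\varsigma_t\sum_{a\ge1}|p_a^{g_t}|\,|h(w_t,a)| .$$
So every term of (A4) with $t<T$ has sign $\iota$. The term $t=0$ has expectation at least $\eta\|h\|_1$ in absolute value. By (A6), the terms with $t\ge T$ total at most $C\bar\beta^T$, where $\bar\beta=(1+\beta)/2$.

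Define $X_{r,r'}=G_{\sigma(r-r',+1)}(r,\psi^*)-G_{\sigma(r-r',-1)}(r,\psi^*)$. By Theorem 1 and the previous paragraph,
$$\mathbb EX_{r^*,r'}=0\ \text{ for all }r',\qquad\mathbb EX_{r,r^*}\ge2\eta\|r-r^*\|_1-C\bar\beta^T .$$
Let $\hat X$ denote sample means of the truncated statistics, and let $\hat r$ minimize $\max_{r'}\hat X_{r,r'}$. With $\Delta=\max_{r,r'}|\hat X_{r,r'}-\mathbb EX_{r,r'}|$, we get
$$2\eta\|\hat r-r^*\|_1\le C\bar\beta^T+2\Delta .$$
All weights $\rho_{g^s}$ are bounded by a universal $C_2\ge1$. By (A10) and $\beta^H\le1/N$, we have $\mathbb E\Delta\le CC_2^T\sqrt{\log(2|\mathcal F|)/N}$. Choosing $T$ to balance the two terms gives
$$\alpha=\frac{\log(1/\bar\beta)}{2\log(C_2/\bar\beta)} .$$
When $\log(2|\mathcal F|)\ge N$ the bound is trivial. ∎

*Proof of Theorem 7.* Put $Y_a=r_0(w_0,a)-Z_a(r_0,0)$. Apply Lemma 2 with accuracy $\delta/(4R+2\sup_\Psi|\psi|)$. The conditional bias is then at most $\delta/2$. Cutting the returns at a large universal $H$ adds at most $\delta/2$. The second moment is bounded because the weights are bounded and $\mathbb E|z|^2<\infty$.

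For two members of $\mathcal F$, the difference of their population squared losses equals the difference of their values of $\|r-r^*\|_2^2$, up to $4RJ\delta$. Applying (A10) to the functions $\sum_{a\ge1}(r^2-2rY_a)$ completes the proof. ∎

### A.8 Proof of Theorem 8

**The environments.** Let $n=100N^2$. The states are $1,\dots,n$, *good*, *bad* and *end*, and $x_0$ is uniform on $\{1,\dots,n\}$.

- At state $i$, action $0$ pays $0$ and leads to *good* with probability $1/2$.
- At state $i$, action $1$ pays $\theta\in[0,1]$ and leads to *good* with probability $1/2+(v_i-\theta)/4$, where $v_i\in[-1,1]$.
- In both cases the remaining probability goes to *bad*.
- Both actions pay $4/\beta$ at *good*, and $0$ at *bad* and *end*. These three states lead to *end*.

Then $V(\textit{good})-V(\textit{bad})=4/\beta$, so $Q(i,1)-Q(i,0)=v_i$. At state $i$, action $1$ has probability $\ell(v_i+z)$, where $\ell(y)=1/(1+e^{-y})$.

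**Part (c).** Let $\theta=0$ and draw the $v_i$ independently and uniformly from $\{\pm1\}$. With probability at least $1/2$, a fresh initial state does not appear in the data. Its $v_i$ is then independent of the data. So the expected error is at least $\frac14\mathbb E[\ell(z+1)-\ell(z-1)]>0$.

**A density claim.** Let $\mu_z$ be supported in $[-\zeta,\zeta]$. For $j=0,1$, put
$$\mathsf T_j\eta(z)=\int_{-1}^1v^j\,\ell(v+z)\,\eta(v)\,dv .$$
We claim that the pairs $(\mathsf T_0\eta,\mathsf T_1\eta)$, over bounded functions $\eta$ with $\int\eta=0$, are dense in $L^2(\mu_z)^2$.

Suppose $(u_0,u_1)$ is orthogonal to all of them, and put $A_j(v)=\int u_j(z)\ell(v+z)\,\mu_z(dz)$. Then $A_0(v)+vA_1(v)$ is constant on $[-1,1]$.

Each $A_j$ is holomorphic on the connected open set obtained from $\mathbb C$ by removing the segments $[-\zeta,\zeta]+(2k+1)\pi\mathrm i$, $k\in\mathbb Z$. It has period $2\pi\mathrm i$ there. The identity extends to this set. Comparing $v$ with $v+2\pi\mathrm i$ gives $A_1=0$. Letting $v\to-\infty$ then gives $A_0=0$.

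For $v<-\zeta$, expand $\ell(v+z)$ in powers of $e^{v+z}$. This shows $\int u_je^{kz}\,d\mu_z=0$ for all $k\ge1$. By the Weierstrass theorem $u_0=u_1=0$, which proves the claim.

**Parts (a) and (b).** Let $\mu_0=1/2$ be the uniform density on $[-1,1]$. Given $\varepsilon>0$, choose a bounded $\eta$ with $\int\eta=0$ and
$$\|\mathsf T_0\eta\|_{L^2(\mu_z)}\le\varepsilon,\qquad\|\mathsf T_1\eta-\mathsf T_0\mu_0\|_{L^2(\mu_z)}\le\varepsilon .$$
If $\mu_z$ has finite support, a dense subspace is the whole space, so we may take $\varepsilon=0$.

For small $\theta\ge0$, the function $\mu_\theta=\mu_0+\theta\eta$ is a density. Consider the prior with reward parameter $\theta$ and $v_i$ drawn i.i.d. from $\mu_\theta$.

Except with probability $N^2/n\le1/100$, the $N$ initial states are distinct. In that case the triples $(z_0,a_0,x_1)$ are i.i.d., and the rest of the data carries no further information. Given $z_0$, the four cells have probabilities
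$$\tfrac12\mathsf T_0\mu_\theta\pm\tfrac14(\mathsf T_1-\theta\mathsf T_0)\mu_\theta\quad(a_0=1),\qquad\tfrac12(1-\mathsf T_0\mu_\theta)\ \text{ twice}\quad(a_0=0).$$
At $\theta=0$ these are bounded away from zero. Also,
$$\mathsf T_0\mu_\theta-\mathsf T_0\mu_0=\theta\,\mathsf T_0\eta,\qquad(\mathsf T_1-\theta\mathsf T_0)\mu_\theta-\mathsf T_1\mu_0=\theta(\mathsf T_1\eta-\mathsf T_0\mu_0)-\theta^2\mathsf T_0\eta .$$
So the $\chi^2$ divergence per triple is at most $C'\theta^2\varepsilon^2$, where $C'$ depends only on $\zeta$.

For (a), take $\varepsilon=0$ and a fixed small $\theta>0$. For (b), take $\theta=c'/(\varepsilon\sqrt N)$ with $c'$ small and independent of $\varepsilon$. This value is admissible for large $N$.

In both cases the laws of the data under the priors for $0$ and $\theta$ are within $1/2$ in total variation. Le Cam's two-point bound gives $\mathcal E_N\ge\theta^2/16$. This proves (a). It also gives $\liminf_NN\mathcal E_N\ge c'^2/(16\varepsilon^2)$ for every $\varepsilon>0$, which proves (b). ∎
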